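\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assum}[lem]{Assumption}
\newtheorem{defn}[lem]{Definition}
\newtheorem{rem}[lem]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{{\bf E}}
\newcommand{\bp}{{\bf P}}
\newcommand{\N}{{\bf N}}
\newcommand{\bF}{{\bf F}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cJ}{{\cal J}}
\newcommand{\cN}{{\cal N}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Speed of the Best-Reply Scheme for a Multi-player Nonzero-sum Dynkin Game in Discrete Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$-player Dynkin games in discrete time, with infinite horizon and payoffs in $[0,1]$, in which nobody gains by joining a player who stops alone. Hamad\`ene, Hassani and Morlais obtain a pure $\eps$-Nash equilibrium of such a game as the limit of successive $\eps$-best replies. We ask how many replies are needed.

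Suppose that two players alternate, or that $N$ players are called in random order. Then the scheme reaches approximate equilibria at a speed which is uniform in the payoffs, for every tolerance, if and only if the sample space is a countable union of events on each of which the filtration is eventually constant. If at most $\lambda\ge1$ dates bring news on average and $\eps\le\delta\le1/100$, the worst-case mean number of steps needed to reach an $(\eps+\delta)$-equilibrium is of exact order $N^2\lambda/(\eps\delta)$. In two-player constant-sum games, $\lceil1/\eps\rceil$ alternating steps give an $\eps$-equilibrium on every filtration. For three or more players in cyclic order, no bound independent of the horizon holds, even with deterministic payoffs. Finally, a variant which keeps old threats reaches an $(\eps+\delta)$-equilibrium within $1+N/(\eps\delta)$ rounds on every filtration.
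\end{abstract}

\noindent{\bf AMS Classification subjects}: 91A15; 91A55; 91A26; 60G40.

\medskip
\noindent{\bf Keywords}: Dynkin game; Best-reply dynamics; Rate of convergence; Snell envelope; Filtration; Pure strategy.

\section{Introduction}

In the game of Dynkin (1969), two players watch a random process and each chooses a stopping time. The earlier of the two times ends the game and determines a payment from one player to the other. In the nonzero-sum version each player has her own payoff, and one looks for approximate Nash equilibria. In randomized strategies these are known to exist for two players (Shmaya and Solan 2004), and for three players or a conditionally atomless filtration (Simon et al 2026).

A standard way of constructing equilibria in pure strategies is the monotone scheme of Hamad\`ene and Zhang (2010). It has been adapted to several settings (Hamad\`ene and Hassani 2014a, 2014b; Grigorova and Quenez 2017). The version studied here is due to Hamad\`ene, Hassani and Morlais (2022), hereafter HHM. At the outset nobody stops. The players are then called in turn. Each solves her optimal stopping problem against the others, and adopts her first $\eps$-optimal date wherever it comes before the current end of the game. HHM prove that the limit is an $\eps$-Nash equilibrium point ($\eps$-{\bf NEP}) provided nobody gains by joining a player who stops alone. They also observe that the limit may depend on the order of the players.

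The convergence comes from monotonicity, and no rate is attached to it. Since every step costs one Snell envelope, we ask:

(i) how many steps does the scheme need to produce an approximate equilibrium?

(ii) is this number governed by the horizon, the order of the players or the filtration?

\medskip
We know of no earlier answer. The closest quantitative results concern other algorithms and at most two players. For one player, Chen and Goldberg (2018) give an expansion of the value with error at most $1/(k+1)$ after $k$ terms, whatever the horizon and the filtration. For zero-sum Markov games on a finite state space, Le (2026) bounds the length of a forward algorithm in terms of the number of states.

\medskip
Our results hold for payoffs in $[0,1]$, under the assumption of HHM. They can be summarized as follows.

(a) Let $\Lambda$ be the mean number of dates which bring new information. In any order, the regrets in excess of $\eps$ which a given player has at her successive turns sum to at most $1+(1+2\Lambda)/\eps$. In random order, an $(\eps+\delta)$-{\bf NEP} is therefore reached after $O(N^2(1+\Lambda)/(\eps\delta))$ steps on average. This is sharp in all four parameters when $\Lambda\ge1$ and $\eps\le\delta\le1/100$, and the same holds for two alternating players (Theorem \ref{rate}).

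(b) For these orders, we characterize the filtrations on which the speed is uniform in the payoffs (Theorem \ref{dicho}). They include every filtration on a countable space. They do not include the filtration of an infinite sequence of fair coin tosses.

(c) In two-player constant-sum games the filtration plays no role: with alternating moves, every iterate from the $\lceil1/\eps\rceil$-th on is an $\eps$-{\bf NEP} (Theorem \ref{zerosum}).

(d) For $N\ge3$ the cyclic order can stay far from equilibrium for arbitrarily many steps, even in a deterministic game (Section \ref{three}).

(e) If old threats are kept whenever they are more severe than new ones, the dependence on the filtration disappears for every $N$ (Theorem \ref{variant}).

\medskip
Several ingredients are classical. Our slow games unravel backwards, like the centipede game of Rosenthal (1981). The notion of news is a discrete form of the jumping filtrations of Jacod and Skorohod (1994). Sustaining a pure equilibrium by a separate threat against each player is a standard device (see e.g.\ Thuijsman and Raghavan 1997). A contrast between cyclic and random orders was found for random finite games by Heinrich et al (2023).

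Section 2 contains the setting and our two ways of measuring information. In Section 3 we define the scheme for an arbitrary order and prove the basic inequality. Section 4 contains results (a)--(c), and Section 5 treats the variant. Two deterministic examples are worked out in Section 6.

\section{Framework and standing assumptions}

Let $\N=\{0,1,\dots\}$ and $\bar\N=\N\cup\{\infty\}$. We are given a probability space $(\Omega,\cF,\bp)$ and a filtration $\bF=(\cF_t)_{t\in\N}$ with $\cF=\cF_\infty=\bigvee_t\cF_t$. Stopping times take values in $\bar\N$. We write $\E_\rho$ and $\bp_\rho$ for conditioning on $\cF_\rho$. All relations between random variables, events or $\sigma$-fields hold up to null sets.

The set of players is $\cJ=\{1,\dots,N\}$, with $N\ge2$. For $i\in\cJ$ and $\emptyset\ne I\subseteq\cJ$, the adapted process $(X^{i,I}_t)_{t\in\N}$ gives the payoff of $i$ when exactly the members of $I$ end the game at $t$. If nobody stops, $i$ receives a random variable $\xi^i$, and we put $X^{i,I}_\infty=\xi^i$. We abbreviate $X^{i,\{i\}}$ to $X^i$. Every game in this paper satisfies the following hypothesis.

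\begin{assum}
All payoffs take values in $[0,1]$, and
\[
{\bf (A)}\qquad X^{i,\{i,j\}}_t\le X^{i,\{j\}}_t\quad\text{for all } i\ne j \text{ and } t\in\N .
\]
\end{assum}

Condition (A) is that of HHM. They allow integrable payoffs, whereas we fix the scale in order to speak of uniform rates.

A \emph{profile} is an $N$-tuple $\tau=(\tau_1,\dots,\tau_N)$ of stopping times. It ends the game at $R=\min_j\tau_j$ and pays $J_i(\tau)=X^{i,I}_R$ to player $i$, where $I=\{j:\tau_j=R\}$.

\begin{defn}
The \emph{regret} of player $i$ at $\tau$ is
\[
r_i(\tau)=\sup_\sigma\E[J_i(\sigma,\tau_{-i})]-\E[J_i(\tau)],
\]
where $\sigma$ ranges over all stopping times. The profile is an $\eps$-{\bf NEP} if $r_i(\tau)\le\eps$ for all $i$.
\end{defn}

Next we measure the information carried by $\bF$. Two $\sigma$-fields ${\cal G}\subseteq{\cal H}$ \emph{agree on} an event $Q$ if they have the same trace on $Q$. In that case every ${\cal H}$-measurable variable with values in $[0,1]$ coincides on $Q$ with a ${\cal G}$-measurable variable with values in $[0,1]$.

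\begin{defn}
(i) A \emph{system of news} is a sequence of events $\cN_t\in\cF_t$, $t\ge1$, such that $\cF_{t-1}$ and $\cF_t$ agree on $\cN_t^c$. We denote by $\Lambda\in[0,\infty]$ the infimum of $\sum_t\bp(\cN_t)$ over all systems of news.

(ii) An event $Q\in\cF$ is \emph{settled} if $\cF_s$ and $\cF_\infty$ agree on $Q$ for some $s\in\N$. The filtration is \emph{of finite type} if $\Omega$ is a countable union of settled events.
\end{defn}

\begin{rem}
(i) If $\bF$ records a marked point process on a time grid, then $\Lambda$ is at most the mean number of points, however fine the grid is.

(ii) If $\Omega$ is finite then $\Lambda\le\log_2|\Omega|$. Indeed, fix a most likely successor of each atom, and declare news whenever another successor is reached. Each piece of news at least halves the probability of the current atom, so $\Lambda$ is at most the entropy of $\bp$ in bits.

(iii) If $\Lambda<\infty$ then $\bF$ is of finite type, by the Borel--Cantelli lemma and because $\bigcap_{t>s}\cN_t^c$ is settled. Every filtration on a countable space is of finite type, since atoms are settled. For independent fair coin tosses, all settled events are null.
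\end{rem}

We finally recall three facts about the Snell envelope $W_\rho=\esssup_{\sigma\ge\rho}\E_\rho[U_\sigma]$ of an adapted process $(U_t)_{t\in\bar\N}$ with values in $[0,1]$. See Neveu (1975), El Karoui (1981), and Theorem 1 of HHM together with its proof.
\begin{itemize}
\item[(S1)] One has $W\ge U$ and $W_\infty=U_\infty$. For every stopping time $\rho$, on $\{t\le\rho\}$,
\[
W_t=\esssup_{\sigma\ge t}\E_t\big[U_\sigma1_{\{\sigma<\rho\}}+W_\rho1_{\{\sigma\ge\rho\}}\big],
\]
and $\E[W_0]$ is the supremum of the corresponding expectations.
\item[(S2)] For $\kappa>0$, the \emph{first $\kappa$-optimal date} $\mu=\min\{t\in\bar\N:W_t\le U_t+\kappa\}$ satisfies $W_\rho=\E_\rho[W_\mu]$ for every stopping time $\rho\le\mu$.
\item[(S3)] If two reward processes coincide on an event $B\in\cF_\rho$, their envelopes at $\rho$ coincide on $B$.
\end{itemize}

\section{The scheme in an arbitrary order and its basic properties}

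A profile is \emph{tie-free} if its finite components are almost surely distinct. For such a profile and a player $i$, put $\theta_i=\min_{j\ne i}\tau_j$ and
\begin{equation}\label{reward}
U^i_t=X^i_t1_{\{t<\theta_i\}}+X^{i,\{j\}}_{\theta_i}1_{\{t\ge\theta_i\}},\qquad t\in\bar\N,
\end{equation}
where $j$ is the opponent who stops at $\theta_i$. The choice of $j$ is irrelevant when $\theta_i=\infty$. Let $W^i$ be the Snell envelope of $U^i$.

We have $J_i(\tau)=U^i_R$. By (A), a deviation $\sigma$ pays at most $U^i_\sigma$. It pays exactly this amount once $\sigma$ is replaced by $\infty$ on $\{\sigma\ge\theta_i\}$. Hence
\begin{equation}\label{regret}
r_i(\tau)=\E[W^i_0-U^i_R].
\end{equation}

Fix $\eps\in(0,1)$ and an \emph{order}, that is, a sequence $(i_n)_{n\ge1}$ in $\cJ$. We define profiles $\tau^n$, and write $R_n$, $\theta^n_i$, $U^{i,n}$, $W^{i,n}$ for the associated objects. We start from $\tau^0=(\infty,\dots,\infty)$. At step $n\ge1$, with $i=i_n$:

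(a) $\mu_n$ is the first $\eps$-optimal date for $U^{i,n-1}$;

(b) $\tau^n_i=\mu_n$ on $\{\mu_n<\theta_i^{n-1}\}$, and $\tau^n_i=\tau^{n-1}_i$ elsewhere;

(c) $\tau^n_j=\tau_j^{n-1}$ for $j\ne i$. In particular $U^{i,n}=U^{i,n-1}$.

\begin{lem}\label{basic}
For every $n\ge0$ the profile $\tau^n$ is tie-free, and
\begin{equation}\label{atR}
W^{j,n}_{R_n}\le U^{j,n}_{R_n}+\eps1_{\{\tau^n_j=R_n<\infty\}},\qquad j\in\cJ.
\end{equation}
For $n\ge1$ one has $R_n=\mu_n\le R_{n-1}$, and $\tau^n=\tau^{n-1}$ on $\{\mu_n=R_{n-1}\}$. Moreover $r_{i_n}(\tau^n)\le\eps$.
\end{lem}

\begin{proof}
The case $n=0$ is clear. Assume the claims for $n-1$ and put $i=i_n$. By \eqref{atR}, $\mu_n\le R_{n-1}$. On $\{\mu_n=R_{n-1}\}$ rule (b) changes nothing. On $\{\mu_n<R_{n-1}\}$ it puts $\tau_i^n=\mu_n$ strictly before all other components. Thus $\tau^n$ is a tie-free profile and $R_n=\mu_n$.

On the event $\{\mu_n=R_{n-1}\}\in\cF_{R_{n-1}}$, inequality \eqref{atR} is inherited through (S3). On its complement, it holds for $j=i$ by the definition of $\mu_n$, and for $j\ne i$ because $U^{j,n}$ is constant from $R_n$ on. The last claim follows from \eqref{regret} and (S2).
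\end{proof}

We consider three orders.
\begin{itemize}
\item In the \emph{cyclic} order, $i_n\equiv n \pmod N$. Since $\mu_n\le\tau^{n-1}_{i_n}$, this is exactly the scheme of HHM, with the index shifted by $N$.
\item In a \emph{greedy} order, $i_n$ maximizes $r_i(\tau^{n-1})$.
\item In the \emph{random} order, the $i_n$ are independent and uniform on $\cJ$. These draws belong to the algorithm and not to $\Omega$, so every iterate is still a pure profile.
\end{itemize}

For $\delta>0$, an iterate is \emph{$\delta$-bad} if it is not an $(\eps+\delta)$-{\bf NEP}. We control bad iterates through the excess regret of the player about to move,
\[
e_n=\big(r_{i_n}(\tau^{n-1})-\eps\big)^+ .
\]

\begin{lem}\label{count}
Suppose that $\sum_{n=1}^Me_n\le s$ for every order. Then the number of $\delta$-bad iterates among $\tau^0,\dots,\tau^{M-1}$ is at most $s/\delta$ in a greedy order, and at most $1+s/\delta$ in the cyclic order if $N=2$. In the random order its mean is at most $Ns/\delta$.
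\end{lem}

\begin{proof}
Let $\tau^n$ be $\delta$-bad. In a greedy order, $e_{n+1}>\delta$. The same holds for two alternating players if $n\ge1$, because the player who has just moved has regret at most $\eps$. In the random order, $e_{n+1}>\delta$ with probability at least $1/N$ given $i_1,\dots,i_n$.
\end{proof}

The next lemma is the source of the upper bounds in Theorems \ref{rate} and \ref{dicho}. Fix a player $i$ and $\kappa\in(0,\eps)$. For each $n$ with $i_n=i$, let $\sigma_n\ge\mu_n$ be the first $\kappa$-optimal date for $U^{i,n-1}$, and put
\[
G_n=\{\sigma_n<R_{n-1}\},\qquad M^n_t=\E_t\big[W^{i,n-1}_{\sigma_n}\big],\qquad K_i=\sum_{n:\,i_n=i}1_{G_n}.
\]
Each $M^n$ is a martingale with values in $[0,1]$.

\begin{lem}\label{key}
(i) If $i_n=i$ then $e_n\le\bp(G_n)$.

(ii) If $n<n'$ and $i_n=i_{n'}=i$, then on $G_n\cap G_{n'}$ we have $\sigma_{n'}<\sigma_n<\infty$ and
\begin{equation}\label{chain}
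X^i_{\sigma_n}-X^i_{\sigma_{n'}}\ \ge\ \eps-\kappa-\big(M^n_{\sigma_{n'}}-M^n_{\sigma_n}\big).
\end{equation}
\end{lem}

\begin{proof}
Write $U$, $W$, $R$ for $U^{i,n-1}$, $W^{i,n-1}$, $R_{n-1}$. By \eqref{regret} and (S2),
\[
r_i(\tau^{n-1})=\E[W_{\sigma_n\wedge R}-U_R].
\]
The integrand is at most $1$ on $G_n$, and at most $\eps$ elsewhere by \eqref{atR}. This gives (i).

On $G_n\cap G_{n'}$ we have $\sigma_{n'}<R_{n'-1}\le\mu_n\le\sigma_n<R$. Up to $\sigma_n$ we then have $U=X^i$ and, by (S2), $W=M^n$. The definitions of $\mu_n$ and $\sigma_n$ give
\[
M^n_{\sigma_{n'}}>X^i_{\sigma_{n'}}+\eps\qquad\text{and}\qquad M^n_{\sigma_n}\le X^i_{\sigma_n}+\kappa .
\]
Subtracting yields \eqref{chain}.
\end{proof}

Thus, along a given path, each new event $G_n$ lowers the level $X^i_{\sigma_n}$ by almost $\eps$, unless a martingale falls in between. The martingale changes from one step to the next, so we shall need bounds which hold for all martingales at once. This is where the filtration enters.

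\section{Speed of convergence of the scheme}

We proceed in three stages:

(i) we describe a family of games in which the scheme can only retreat one date at a time;

(ii) we combine this family with Lemma \ref{key} to obtain the exact rate in terms of $\Lambda$;

(iii) we embed the family in an arbitrary filtration which is not of finite type.

\medskip
A \emph{relay game} is specified by dates $s_0<\dots<s_{T-1}$, events $O_k\in\cF_{s_k}$ and numbers $x_k\in[2/3,1]$, for $0\le k<T$. We set $O_{-1}=\emptyset$, $O_T=\Omega$ and $s_T=\infty$. The index $k$ is \emph{open} if $O_k$ occurs, and \emph{closed} otherwise. For $k<T$ its \emph{owner} is the player $o(k)=1+(k\bmod N)$. The payoffs are as follows.
\begin{itemize}
\item If $k$ is open and $o(k)$ stops alone at $s_k$, she receives $x_k$. The others receive $1$, except that $o(k-1)$ receives $0$ when $k-1$ is open.
\item If nobody stops, everybody receives $1$, except that $o(T-1)$ receives $0$ when $T-1$ is open.
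\item In all other cases everybody receives $0$.
\end{itemize}
Joint stops pay $0$, so (A) holds.

For $0\le m\le T$, let $k_m$ be the first open index $k\ge m$. A tie-free profile is \emph{in state $m$} if $R=s_{k_m}$ and, on $\{k_m<T\}$, the player who stops at $R$ is $o(k_m)$. Thus $\tau^0$ is in state $T$. Let $\zeta^{i,m}$ be the payoff of $i$ in state $m$. The index $k_m-1$ can be open only if $k_m=m$. Hence, if $m=0$ or $i\ne o(m-1)$,
\begin{equation}\label{zeta}
\zeta^{i,m}\ge 2/3,\qquad\text{and}\qquad \zeta^{i,m}=1\ \text{ on }\ L^{i,m}:=\{k_m=T\}\cup\{k_m<T,\ o(k_m)\ne i\}.
\end{equation}

\begin{lem}\label{relay}
Let $\eps\le1/100$. Assume that for each $k<T$, on $O_k$:
\begin{itemize}
\item[(H1)] $\bp_{s_k}(O_{k+1})\ge2/5$;
\item[(H2)] $\E_{s_k}[\zeta^{o(k),m}]>x_k+\eps$ whenever $k<m\le T$ and $o(m-1)\ne o(k)$.
\end{itemize}
If an iterate is in state $m\ge1$, then a step of player $o(m-1)$ leads to state $m-1$, and a step of any other player changes nothing. The regret of $o(m-1)$ at this iterate is at least $\bp(O_{m-1})/15$.
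\end{lem}

\begin{proof}
Let $i$ be the mover, let $U$ and $W$ be her reward process and its envelope, and let $\mu$ be her first $\eps$-optimal date. Put $m'=m-1$ if $i=o(m-1)$, and $m'=m$ otherwise. Put $\rho=s_{k_{m'}}\le R$. Then $U_\rho=\zeta^{i,m'}$, and \eqref{zeta} applies to $(i,m')$. On $\{t<\rho\}$ we get
\[
W_t\ge\E_t[\zeta^{i,m'}]\ge2/3 .
\]
On the same event $U_t=0$, unless $t=s_k$ for an open index $k<m'$ owned by $i$. In that case (H2) applies. Either way $W_t>U_t+\eps$, so $\rho\le\mu\le R$. If $i\ne o(m-1)$, then $\rho=R$ and nothing changes.

Now let $i=o(m-1)$. Outside $O_{m-1}$ we still have $\rho=R$. On $O_{m-1}\cap O_m$ we have $U_t=0$ for all $t\in\bar\N$ with $t>s_{m-1}$. By (H1), on $O_{m-1}$, stopping after $s_{m-1}$ is therefore conditionally worth at most $3/5$. Stopping at $s_{m-1}$ is worth $x_{m-1}\ge2/3$. Hence $\mu=\rho$, and the new state is $m-1$. Finally, the regret is at least
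\[
\E[U_\rho-U_R]\ge\Big(\frac23-\frac35\Big)\bp(O_{m-1}).\qedhere
\]
\end{proof}

By \eqref{zeta}, the inequality in (H2) holds as soon as
\begin{equation}\label{suff}
x_k+\eps<\frac23+\frac1{24}\qquad\text{and}\qquad\bp_{s_k}\big(L^{o(k),m}\big)\ge\frac18 .
\end{equation}
We can now give the first main result.

\begin{theorem}\label{rate}
(i) Put $S=1+(1+2\Lambda)/\eps$. For every game, every order and every player $i$,
\[
\sum_{n:\,i_n=i}e_n\le S .
\]
Consequently the total number of $\delta$-bad iterates is at most $NS/\delta$ in a greedy order, and at most $1+2S/\delta$ in the cyclic order if $N=2$. In the random order its mean is at most $N^2S/\delta$.

(ii) Let $N\ge2$, $\lambda\ge1$ and $0<\eps\le\delta\le1/100$. There are a filtration with $\Lambda\le\lambda$, an $N$-player game on it, and an integer
\[
T\ge10^{-5}\,\frac{N\lambda}{\eps\delta}
\]
such that $\tau^0,\dots,\tau^{T-1}$ are $\delta$-bad in every order. In the random order, the first $(\eps+\delta)$-{\bf NEP} is reached after at least $NT$ steps on average.
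\end{theorem}

Since $S\le4\lambda/\eps$ when $\Lambda\le\lambda$ and $\lambda\ge1$, each of the three counts in (i) is attained up to an absolute constant in the range covered by (ii).

\begin{proof}
(i) Let $(\cN_t)$ be a system of news and $M$ a martingale with values in $[0,1]$. There is an $\cF_t$-measurable $z\in[0,1]$ with $M_{t+1}=z$ outside $\cN_{t+1}$. Then
\[
M_t=z+\E_t[(M_{t+1}-z)1_{\cN_{t+1}}]\le z+\bp_t(\cN_{t+1}),
\]
and therefore
\[
M_t-M_{t+1}\le1_{\cN_{t+1}}+\bp_t(\cN_{t+1}).
\]
The right-hand side does not depend on $M$.

Fix $\omega$, list the steps $n$ of player $i$ with $\omega\in G_n$, and add \eqref{chain} over consecutive pairs in this list. The left-hand sides telescope to at most $1$, and the intervals $[\sigma_{n'},\sigma_n)$ are disjoint. Thus
\[
(\eps-\kappa)(K_i-1)\le1+\sum_{t\ge0}\big(1_{\cN_{t+1}}+\bp_t(\cN_{t+1})\big).
\]
Taking expectations and then the infimum over systems of news gives $\E[K_i]\le1+(1+2\Lambda)/(\eps-\kappa)$. By Lemma \ref{key}(i), this bounds $\sum_{n:i_n=i}e_n$. It remains to let $\kappa\downarrow0$ and to apply Lemma \ref{count} with $s=NS$.

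\medskip
(ii) Put
\[
h=\Big\lfloor\frac1{100\delta}\Big\rfloor,\qquad b=\lfloor\lambda\rfloor,\qquad \ell=N\Big\lfloor\frac1{100\eps}\Big\rfloor+1,\qquad T=hb\ell .
\]
As $\lfloor y\rfloor\ge y/2$ for $y\ge1$, the integer $T$ has the required size. We build a relay game with $s_k=k$. Cut $\{0,\dots,T-1\}$ into $h$ consecutive \emph{stretches}, each made of $b$ consecutive \emph{blocks} of length $\ell$. Set
\[
x_k=\frac23+2\eps\Big\lfloor\frac{k\bmod\ell}{N}\Big\rfloor,\qquad\text{so that}\qquad x_k+\eps\le\frac23+\frac3{100}<\frac23+\frac1{24}.
\]
At date $0$ one stretch is selected uniformly at random. The open indices are then determined by independent fair coins:
\begin{itemize}
\item all indices before the selected stretch are closed;
\item each block of the selected stretch is entirely open or entirely closed, according to its own coin;
\item an index $k<T$ after the selected stretch is open if and only if $k-1$ is open and a fresh coin shows heads.
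\end{itemize}
Let $\cF_t$ be generated by the selected stretch and the events $O_k$ with $k\le t$, $k<T$.

Declare news at the first date of each open block of the selected stretch, and at the date $k$ after that stretch, if any, at which $k-1$ is open and $k$ is closed. In the absence of news, $1_{O_k}$ is determined by the past. Hence $\Lambda\le b/2+1/2\le\lambda$.

Condition (H1) holds with $1/2$ in place of $2/5$. To check (H2), let $k$ be open, $i=o(k)$, $m>k$ and $o(m-1)\ne i$. There are three cases.

\emph{Case 1: $m$ and $k$ lie in the same block of the selected stretch.} Then $m$ is open. If $o(m)\ne i$ then $\zeta^{i,m}=1$. If $o(m)=i$ then $m\ge k+N$, and $\zeta^{i,m}=x_m\ge x_k+2\eps$.

\emph{Case 2: $m$ lies after the selected stretch, possibly $m=T$.} Then $k_m=T$ with conditional probability at least $1/2$, and \eqref{suff} holds.

\emph{Case 3: $m$ lies in a later block of the selected stretch.} With conditional probability $1/2$ this block is closed. Suppose that it is. If at most one block of the stretch follows it, then $k_m=T$ with probability at least $1/2$. Otherwise $k_m$ is the first index of the next block with probability $1/2$, and of the block after that with probability $1/4$. These two indices have different owners, because $\ell\equiv1\pmod N$, so one of them is not owned by $i$. Again \eqref{suff} holds.

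Lemma \ref{relay} now applies, with $\bp(O_k)\ge1/(2h)$ for all $k$. In each of the states $T,\dots,1$ some player has regret at least $1/(30h)>2\delta\ge\eps+\delta$. Leaving a state requires a step of one designated player. This takes at least one step in any order, and $N$ steps on average in the random order.
\end{proof}

Theorem \ref{rate}(ii) chooses its own filtration. We now fix the filtration and let only the payoffs vary. We use the following classical lemma (Maharam 1942; Hanen and Neveu 1966).

\begin{lem}\label{maharam}
Let ${\cal G}\subseteq\cF$ be a $\sigma$-field. Suppose that $C\in\cF$ contains no event of positive probability on which ${\cal G}$ and $\cF$ agree. Then there is an event $B\subseteq C$ with $\bp(B|{\cal G})=\frac12\bp(C|{\cal G})$.
\end{lem}

\begin{theorem}\label{dicho}
(i) Suppose that $\bF$ is of finite type, and fix $N$, $\eps$ and $\delta$. As $M\to\infty$, the proportion of $\delta$-bad iterates among $\tau^0,\dots,\tau^{M-1}$ tends to $0$ uniformly over all $N$-player games on $\bF$. This holds in a greedy order, in the cyclic order if $N=2$, and in mean for the random order.

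(ii) Suppose that $\bF$ is not of finite type. There is $c>0$, depending only on the filtered probability space, with the following property. For all $N\ge2$, $\eps\le c$ and $T\ge1$, there is an $N$-player game on $\bF$ in which, whatever the order, none of $\tau^0,\dots,\tau^{T-1}$ is a $c$-{\bf NEP}.
\end{theorem}

\begin{proof}
(i) Subevents of settled events are settled. So there is a countable partition $(Q_l)$ of $\Omega$, together with dates $u_l$, such that $\cF_{u_l}$ and $\cF$ agree on $Q_l$. By L\'evy's zero--one law, $\bp_t(Q_l)\to1$ on $Q_l$. On $Q_l$, let $t^*\ge u_l$ be the first date from which $\bp_t(Q_l)\ge1-\eps/8$ holds forever. This random variable is finite and does not depend on the game or the order.

Let $Z$ be a random variable with values in $[0,1]$. It coincides on $Q_l$ with an $\cF_{u_l}$-measurable $z\in[0,1]$, so that
\[
|\E_t[Z]-z|\le1-\bp_t(Q_l),\qquad t\ge u_l .
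\]
Hence every martingale $M^n$ oscillates by at most $\eps/4$ from $t^*$ on.

Take $\kappa=\eps/2$. By \eqref{chain}, if $n<n'$ and $\sigma_{n'}\ge t^*$, then $X^i_{\sigma_n}-X^i_{\sigma_{n'}}\ge\eps/4$ on $G_n\cap G_{n'}$. Since the dates $\sigma_n$ counted by $K_i$ are distinct,
\[
K_i\le K^*:=t^*+1+4/\eps .
\]
Lemma \ref{key}(i) gives $\sum_{n\le M}e_n\le N\,\E[K^*\wedge M]$, which is $o(M)$ by dominated convergence. We conclude with Lemma \ref{count}.

\medskip
(ii) Choose a countable union of settled events of maximal probability, and let $C$ be its complement. Then $\gamma=\bp(C)>0$, and $C$ contains no settled event of positive probability. Put $c=\gamma/100$, and fix $N$, $\eps\le c$ and $T$.

We first extract almost fair coins from $\bF$. Let $0<\eta<\gamma/2$. Choose a date $s_{-1}$ and an event $C'\in\cF_{s_{-1}}$ with $\bp(C\triangle C')\le\eta$. Given $s_{k-1}$, Lemma \ref{maharam} provides an event $B$ with $\bp_{s_{k-1}}(B)=\frac12\bp_{s_{k-1}}(C)$. Choose $s_k>s_{k-1}$ and $B_k\in\cF_{s_k}$ with $\bp(B\triangle B_k)\le\eta$. Then
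\[
\E\,\big|\bp_{s_{k-1}}(B_k)-\tfrac121_{C'}\big|\le2\eta,\qquad 0\le k<T .
\]
Let $\bp'=\bp(\,\cdot\,|C')$. On $C'$, conditional probabilities given $\cF_{s_k}$ are the same under $\bp$ and $\bp'$. Successive conditioning therefore shows that, for $-1\le k<T-1$:
\begin{itemize}
\item[$(*)$] the total variation distance between the conditional law of $(1_{B_{k+1}},\dots,1_{B_{T-1}})$ given $\cF_{s_k}$ and the uniform law has $\bp'$-mean tending to $0$ as $\eta\to0$.
\end{itemize}

Lemma \ref{relay} needs its hypotheses almost surely, so we close every index at which they might fail. Put $x_k=2/3$ for all $k$. For $k=T-1,\dots,0$ in turn, define $O_k=B_k\cap\Gamma_k$, where
\[
\Gamma_k=\Big\{\bp_{s_k}(O_{k+1})\ge\frac25\Big\}\cap\bigcap_{m=k+1}^T\Big\{\bp_{s_k}\big(L^{o(k),m}\big)\ge\frac18\Big\}\in\cF_{s_k}.
\]
This is legitimate because $\Gamma_k$ involves only $O_{k+1},\dots,O_T$. By \eqref{suff}, the resulting relay game satisfies (H1) and (H2).

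We claim that $\bp'(\Gamma_k)\to1$ as $\eta\to0$, for every $k$. We have $\Gamma_{T-1}=\Omega$. Assume the claim for all $j>k$. Then $\bp'(O_j\triangle B_j)\to0$ for $k<j<T$, so $(*)$ also holds for $(1_{O_{k+1}},\dots,1_{O_{T-1}})$. For independent fair coins, $O_{k+1}$ has probability $1/2$. Each $L^{o(k),m}$ has probability at least $1/4$, since consecutive indices have different owners. These values strictly exceed the thresholds $2/5$ and $1/8$, which proves the claim.

It follows that $\bp'(O_k)\to1/2$. For $\eta$ small enough we thus have $\bp(O_k)\ge\gamma/3$ for all $k<T$. By Lemma \ref{relay}, at each of $\tau^0,\dots,\tau^{T-1}$ some player has regret at least $\gamma/45>c$.
\end{proof}

We close this section with the constant-sum case, where the filtration has no influence.

\begin{theorem}\label{zerosum}
Let $N=2$ and $X^{1,I}_t+X^{2,I}_t=1$ for all $I$ and all $t\in\bar\N$. In the cyclic order, on every filtration, $\tau^n$ is an $\eps$-{\bf NEP} for all $n\ge1/\eps$.
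\end{theorem}

\begin{proof}
Put $D^n_t=W^{1,n}_t+W^{2,n}_t-1$. Let $d_n$ be the least constant such that $D^n_t\le d_n$ on $\{t\le R_n\}$ for all $t\in\N$. Since $U^{1,n}_{R_n}+U^{2,n}_{R_n}=1$, relations \eqref{regret} and \eqref{atR} give
\[
r_1(\tau^n)+r_2(\tau^n)=\E[D^n_0]\le d_n\qquad\text{and}\qquad D^n_{R_n}\le\eps .
\]
Let $n\ge1$, $j=i_n$, $i=i_{n+1}$ and $R=R_{n+1}$. Apply (S1) to $W^{j,n+1}$ and (S2) to $W^{i,n+1}=W^{i,n}$. On $\{t\le R\}$ this gives
\[
D^{n+1}_t=\esssup_{\sigma\ge t}\E_t\Big[\big(X^j_\sigma+W^{i,n}_\sigma-1\big)1_{\{\sigma<R\}}+D^{n+1}_R1_{\{\sigma\ge R\}}\Big].
\]
On $\{\sigma<R\}$ we have $\sigma<\mu_n$, so $X^j_\sigma<W^{j,n}_\sigma-\eps$. Therefore $d_{n+1}\le\max(d_n-\eps,\eps)$. As $d_1\le1$, we get $d_n\le\eps$ for $n\ge1/\eps$. Both regrets are nonnegative, so each is at most $\eps$.
\end{proof}

\section{A variant of the scheme with a rate on every filtration}

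In a relay game, a player is kept waiting by new stops of her opponents which happen to pay her well. Such stops erase older and more severe threats against her. In the following variant, a threat is replaced only by a more severe one.

A \emph{threat against $i$} is a pair $(\theta,p)$, where $\theta$ is a stopping time and $p$ is an $\cF_\theta$-measurable player different from $i$. Its reward process is \eqref{reward}, with $(\theta,p)$ in place of $(\theta_i,j)$.

After round $n$ we keep a termination date $R_n$, the player $j_n$ who stops at $R_n$, and a threat $(\theta^i_n,p^i_n)$ against each player $i$. We denote by $V^{i,n}$ the Snell envelope of the reward process of this threat. Initially $R_0=\theta^i_0=\infty$, and the labels $j_0$ and $p^i_0\neq i$ are arbitrary. Round $n\ge1$ has two parts.

\medskip
(a) Let $\mu^i_n$ be the first $\eps$-optimal date associated with $V^{i,n-1}$, and put $R_n=R_{n-1}\wedge\min_i\mu^i_n$. On $\{R_n<R_{n-1}\}$, let $j_n$ be the least $i$ with $\mu^i_n=R_n$. Elsewhere let $j_n=j_{n-1}$.

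(b) For each $i$, the threat against $i$ becomes $(R_n,j_n)$ on the event
\[
\big\{R_n<\infty,\ j_n\ne i,\ X^{i,\{j_n\}}_{R_n}<V^{i,n-1}_{R_n}\big\}\in\cF_{R_n},
\]
and is unchanged elsewhere.

\medskip
A round thus costs one Snell envelope per player. Put $Z^i_n=X^{i,\{j_n\}}_{R_n}$.

\begin{lem}\label{inv}
For all $i$ and $n$ we have $R_n\le\theta^i_n$, with strict inequality on $\{R_n<\infty,\ j_n=i\}$. Moreover $V^{i,n}_{R_n}\le Z^i_n+\eps$, and $V^{i,n}_{R_n}\le V^{i,n-1}_{R_n}$ if $n\ge1$.
\end{lem}

\begin{proof}
We argue by induction, the case $n=0$ being clear. The inequality $R_n\le\theta^i_n$ follows from (a) and (b). On $\{R_n=\infty\}$, both envelopes at $R_n$ equal $\xi^i=Z^i_n$. On $\{R_n<\infty,\ j_n\ne i\}$, rule (b) and (S3) give $V^{i,n}_{R_n}=V^{i,n-1}_{R_n}\wedge Z^i_n$.

On $\{R_n<\infty,\ j_n=i\}$ the threat is unchanged, so $V^{i,n}_{R_n}=V^{i,n-1}_{R_n}$ by (S3). Where $R_n=R_{n-1}$, the claims are inherited. Where $R_n<R_{n-1}$, we have $R_n=\mu^i_n<\theta^i_{n-1}$, and they follow from the definition of $\mu^i_n$.
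\end{proof}

Define a profile $\hat\tau^n$ as follows. On $\{R_n<\infty,\ j_n=i\}$, player $i$ stops at $R_n$, player $p^i_n$ stops at $\theta^i_n$, and the others never stop. On $\{R_n=\infty\}$ nobody stops. By Lemma \ref{inv}, these are stopping times and $J_i(\hat\tau^n)=Z^i_n$.

\begin{theorem}\label{variant}
For every filtration, every game and every player $i$,
\[
\sum_{n\ge1}\big(r_i(\hat\tau^n)-\eps\big)^+\le\frac1\eps .
\]
In particular, $\hat\tau^n$ is an $(\eps+\delta)$-{\bf NEP} for all but at most $N/(\eps\delta)$ values of $n\ge1$.
\end{theorem}

\begin{proof}
Write $R=R_n$, $Z=Z^i_n$, $V=V^{i,n-1}$ and $V'=V^{i,n}$. By Lemma \ref{inv}, the variable $\Delta=V_R-V'_R$ lies in $[0,1]$. Since $R\le\mu^i_n$, for every stopping time $\sigma$ we have
\begin{equation}\label{before}
V_{\sigma\wedge R}=\E_{\sigma\wedge R}[V_R],\qquad\text{and}\qquad X^i_\sigma<V_\sigma-\eps\ \text{ on }\{\sigma<R\}.
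\end{equation}

Let player $i$ deviate to $\sigma$, and consider first the event $\{\sigma\ge R\}$. If $R=\infty$ or $j_n\ne i$, she gets at most $Z$, by (A). Otherwise she faces the threat against her, and her conditional payoff is at most $V'_R\le Z+\eps$. On $\{\sigma<R\}$, by \eqref{before} and Lemma \ref{inv}, her gain is
\[
\E\big[(X^i_\sigma-Z)1_{\{\sigma<R\}}\big]\le\E\big[(V_R-\eps-Z)1_{\{\sigma<R\}}\big]\le\E[\Delta].
\]
Hence $r_i(\hat\tau^n)\le\eps+\E[\Delta]$.

On the other hand, (S1) and \eqref{before} give
\begin{align*}
\E[V'_0]&=\sup_\sigma\E\big[X^i_\sigma1_{\{\sigma<R\}}+V'_R1_{\{\sigma\ge R\}}\big]\\
&\le\sup_\sigma\E\big[V_{\sigma\wedge R}-\eps1_{\{\sigma<R\}}-\Delta1_{\{\sigma\ge R\}}\big]\ \le\ \E[V_0]-\eps\,\E[\Delta],
\end{align*}
because $\min(\eps,\Delta)\ge\eps\Delta$. Thus
\[
\eps\,\big(r_i(\hat\tau^n)-\eps\big)^+\le\E[V^{i,n-1}_0]-\E[V^{i,n}_0].
\]
The right-hand sides telescope to at most $1$.
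\end{proof}

\section{Two deterministic examples}

We return to the scheme of Section 3, in the cyclic order. In both examples the filtration is trivial, so $\Lambda=0$, and we take $\eps\le1/4$. Given $T\ge3$, we now let $o(t)\in\cJ$ be congruent to $T-t$ modulo $N$. Thus the mover at step $n$ is $o(T-n)$.

\subsection{Three or more players in cyclic order}\label{three}

Let $N\ge3$ and $x_t=\frac12+\frac t{4T}$. If $o(t)$ stops alone at $t<T$, she receives $x_t$ and, when $t\ge1$, player $o(t-1)$ receives $x_{t-1}+\eps$. If nobody stops, $o(T-1)$ receives $x_{T-1}+\eps$. All other payoffs are $0$, so (A) holds.

We claim that for $1\le n\le T$, the iterate $\tau^n$ ends the game at $T-n$ through a stop of $o(T-n)$. Suppose that $o(m)$ currently ends the game at $m\ge1$, where $m=T$ stands for the initial profile. The mover is $o(m-1)$, and her envelope equals $x_{m-1}+\eps$ up to date $m-1$. Since $(x_t)$ is strictly increasing, her first $\eps$-optimal date is $m-1$. This proves the claim.

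As long as $m\ge2$, player $o(m-2)$ differs from both $o(m)$ and $o(m-1)$. She receives $0$, and would receive at least $1/2$ by stopping at $m-2$. Hence \emph{at each of $\tau^0,\dots,\tau^{T-2}$ some player has regret at least $1/2$}, and $T$ is arbitrary.

The player with large regret is never the one about to move, so $e_n=0$ at all these steps. The restriction to $N=2$ for the cyclic order in Theorems \ref{rate} and \ref{dicho} is therefore necessary. Note that the payoffs are tuned to the tolerance $\eps$.

\begin{rem}
Take $N=2$ in this example, and give $0$ to $o(0)$ when $o(1)$ stops at date $1$. The first $T-1$ steps are as above, and $o(0)$ has regret $1/2$ at $\tau^{T-1}$. So the bound of Theorem \ref{rate} on the number of bad iterates cannot be turned into a bound on the index of the last one.
\end{rem}

\subsection{A constant-sum game}

Let $N=2$, $T=\lceil1/\eps\rceil-1$ and $x_t=\frac12+\frac t{2T}$. The two payoffs always sum to $1$. If $o(t)$ stops at $t<T$, alone or not, she receives $x_t$. Any other solitary stop pays $0$ to the player who stops, and a joint stop at $t\ge T$ pays $1/2$. If nobody stops, $o(T)$ receives $x_T=1$. Condition (A) is immediate.

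Suppose that $o(m)$ ends the game at $m\ge1$, with the same convention for $m=T$. The mover receives $1-x_m$ by waiting and $x_{m-1}$ by stopping at $m-1$. Earlier dates pay her at most $x_{m-1}-1/T<x_{m-1}-\eps$, so she moves to $m-1$. Before this move her regret is $(2m-1)/(2T)$, which exceeds $\eps$ for $m\ge2$.

Hence no iterate of index at most $\lceil1/\eps\rceil-3$ is an $\eps$-{\bf NEP}. For $\eps\le1/4$, Theorem \ref{zerosum} is therefore exact up to two steps.

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}\small

Chen Y, Goldberg DA (2018) Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.

Dynkin EB (1969) Game variant of a problem on optimal stopping. Soviet Math Dokl 10.

El Karoui N (1981) Les aspects probabilistes du contr\^ole stochastique. Lecture Notes in Math 876, Springer.

Grigorova M, Quenez MC (2017) Optimal stopping and a non-zero-sum Dynkin game in discrete time with risk measures induced by BSDEs. Stochastics 89.

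Hamad\`ene S, Hassani M (2014a) The multi-player nonzero-sum Dynkin game in discrete time. Math Methods Oper Res 79.

Hamad\`ene S, Hassani M (2014b) The multiplayer nonzero-sum Dynkin game in continuous time. SIAM J Control Optim 52.

Hamad\`ene S, Hassani M, Morlais MA (2022) $\eps$-Nash equilibria of a multi-player nonzero-sum Dynkin game in discrete time. arXiv:2201.03562.

Hamad\`ene S, Zhang J (2010) The continuous time nonzero-sum Dynkin game problem and application in game options. SIAM J Control Optim 48.

Hanen A, Neveu J (1966) Atomes conditionnels d'un espace de probabilit\'e. Acta Math Acad Sci Hungar 17.

Heinrich T, Jang Y, Mungo L, Pangallo M, Scott A, Tarbush B, Wiese S (2023) Best-response dynamics, playing sequences, and convergence to equilibrium in random games. Int J Game Theory 52.

Jacod J, Skorohod AV (1994) Jumping filtrations and martingales with finite variation. S\'eminaire de Probabilit\'es XXVIII, Springer.

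Le NT (2026) A forward algorithm for a class of Markov zero-sum stopping games. arXiv:2602.01944.

Maharam D (1942) On homogeneous measure algebras. Proc Natl Acad Sci USA 28.

Neveu J (1975) Discrete-parameter martingales. North-Holland.

Rosenthal RW (1981) Games of perfect information, predatory pricing and the chain-store paradox. J Econ Theory 25.

Shmaya E, Solan E (2004) Two-player nonzero-sum stopping games in discrete time. Ann Probab 32.

Simon RS, Solan E, Tomkowicz G (2026) Multiplayer stopping games with a conditionally atomless filtration. arXiv:2611.07184.

Thuijsman F, Raghavan TES (1997) Perfect information stochastic games and related classes. Int J Game Theory 26.

\endgroup
\end{document}
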